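\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}

\title{Data-Driven Stabilization of Rational Systems:\\ A Proof by One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Str\"asser, Berberich, and Allg\"ower gave a sum-of-squares condition under which one controller stabilizes all rational systems, with nowhere vanishing denominator, that explain given data up to quadratically bounded noise.
We prove their theorem in full by evaluating a quadratic form at one vector.
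No parametrization of the set of consistent systems and no intermediate matrix inequality is needed.
We then show that their condition, whose multiplier is a constant, can hold only if the closed loop is linear.
Our proof does not rely on this degeneracy.
It also applies to state-dependent multipliers and to a restricted class of non-quadratic Lyapunov functions, and we verify the resulting condition by hand for a scalar system with an uncertain, nonconstant denominator.
\end{abstract}

\section{Introduction}
Finitely many noisy measurements rarely determine a dynamical system.
A controller computed from such measurements should therefore work for every system that could have produced them.
For linear systems, direct designs inspired by~\cite{willems} were developed in~\cite{depersis}, and the matrix S-lemma of~\cite{slemma,qmi} made necessary and sufficient conditions available for noisy data.
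The latter works proceed in two stages.
They describe the consistent systems by a quadratic matrix inequality, and then show that this inequality implies a Lyapunov matrix inequality.

For polynomial systems, Guo, De Persis, and Tesi~\cite{guo} combine this pattern with the sum-of-squares (SOS) synthesis of~\cite{prajna}.
Later approaches use Petersen's lemma~\cite{petersen} or an S-lemma without multipliers~\cite{density,huang}; see~\cite{survey} for a survey.
Rational systems, in which the denominator is unknown as well, are treated by Str\"asser, Berberich, and Allg\"ower~\cite{sba}.
The proof of their main result~\cite[Thm.~5]{sba} also has two stages: a parametrization theorem~\cite[Thm.~4]{sba}, followed by congruence transformations and the S-procedure.
We are not aware of another published proof of this result.

In this note, we replace both stages by one scalar identity, which expresses the derivative of the Lyapunov function as minus the sum of three nonnegative numbers.
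The identity comes from inserting one vector into the SOS condition.
This vector is adapted from~\cite{sba} and~\cite{guo}, as we explain after the proof.
Two further results, neither of which is used in that proof, clarify its reach.
First, because its multiplier is constant, the condition of~\cite{sba} forces a linear closed loop.
Second, the same substitution handles state-dependent multipliers, which remove this obstruction, and Lyapunov functions that are quadratic in a polynomial vector $\zeta(x)$.
In the latter case, the condition for asymptotic stability requires the Jacobian of $\zeta$ to have full row rank away from the origin.
Our stability statements concern systems whose denominator has no real zero.

\emph{Outline:}
Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} states and proves the theorem of~\cite{sba} and examines its hypothesis.
Section~\ref{sec:beyond} contains the extension and an example, and Section~\ref{sec:concl} concludes.

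\emph{Notation:}
The operator $\col(\cdot)$ stacks its arguments vertically, $\|\cdot\|$ is the Euclidean norm, and $\otimes$ is the Kronecker product.
As in~\cite{sba}, $[\star]^\top UV$ stands for $V^\top UV$, and $\star$ marks blocks determined by symmetry.
Numbered statements and equations of~\cite{sba,guo,density} refer to the arXiv versions.

\section{Preliminaries}\label{sec:prelim}
We recall the setting of~\cite{sba} (Section~\ref{sec:setting}) and the two standard facts that we use (Section~\ref{sec:facts}).

\subsection{Problem setting}\label{sec:setting}
After clearing denominators, the rational systems of~\cite{sba} read
\begin{equation}\label{eq:sys}
  p(x)\dot x=AZ(x)+BH(x)u,\quad p(x)=1+PZ_p(x),
\end{equation}
with $x\in\R^n$ and $u\in\R^m$.
The known vectors $Z$ and $Z_p$ consist of $N_z\geq1$ and $N_p\geq0$ monomials of positive degree, and $H$ is a known $N_u\times m$ polynomial matrix.
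We fix a polynomial matrix $Y$ with $Z(x)=Y(x)x$.
The coefficients $A\in\R^{n\times N_z}$, $B\in\R^{n\times N_u}$, and $P\in\R^{1\times N_p}$ are unknown.

We call $(A,B,P)$ a \emph{model} if $p$ has no real zero, so that~\eqref{eq:sys} defines a smooth vector field.
This is the standing assumption of~\cite{sba}.
Proposition~\ref{prop:linear} will show that, under the hypothesis of the main theorem, it holds for every triple and hence excludes nothing.

The data are samples $(x_k,\dot x_k,u_k)$, $k=1,\dots,N$.
The noise is described by known matrices $B_w\in\R^{n\times m_w}$ and $\Phi=\Phi^\top$ of size $N+m_w$.
For $y\in\R^N$ and $z\in\R^{m_w}$, put
\[
  \phi(y,z)=[\star]^\top\Phi\,\col(y,z).
\]
Let $\cW$ be the set of all $W\in\R^{m_w\times N}$ that satisfy $[\star]^\top\Phi\,\col(W^\top,I)\succeq0$, that is,
\begin{equation}\label{eq:noise}
  \phi(W^\top z,z)\geq0\quad\text{for all }z\in\R^{m_w}.
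\end{equation}
A model is \emph{consistent} if some $W=[\,w_1\ \cdots\ w_N\,]\in\cW$ satisfies
\begin{equation}\label{eq:data}
  p(x_k)\dot x_k=AZ(x_k)+BH(x_k)u_k+B_ww_k
\end{equation}
for all $k$.
We write $\Sigma$ for the set of consistent models.

\begin{assumption}\label{ass:noise}
The system that produced the data belongs to $\Sigma$.
\end{assumption}

In~\cite{sba}, it is further assumed that $B_w$ has full column rank and that the leading $N\times N$ block of $\Phi$ is negative definite.
We need neither property.

\subsection{SOS matrices and stability}\label{sec:facts}
A polynomial matrix is \emph{SOS} if it equals $T(x)^\top T(x)$ for a polynomial matrix $T$.
It is then positive semidefinite at every $x$.

We call the origin \emph{globally stable} if it is Lyapunov stable and all solutions exist and are bounded on $[0,\infty)$.
Consider a smooth vector field vanishing at the origin and a smooth, positive definite, radially unbounded function $V$.
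By Lyapunov's theorem~\cite[Sec.~4.1]{khalil}, the origin is globally stable if $\dot V\leq0$ everywhere, and globally asymptotically stable if $\dot V<0$ for all $x\neq0$.

\section{Data-driven stabilization of rational systems}\label{sec:main}
After introducing the matrices that appear in the theorem (Section~\ref{sec:matrices}), we prove it (Section~\ref{sec:proof}) and study when it applies (Section~\ref{sec:scope}).

\subsection{System and data matrices}\label{sec:matrices}
The controller is $u=K(x)Z_K(x)$, where $Z_K(x)=Y_K(x)x$ is a vector of monomials and $K$, $Y_K$ are polynomial matrices.
Let $\tilde Z_p=I_n\otimes Z_p$ and
\begin{gather*}
  \Theta=\begin{bmatrix}A&B&I_n\otimes P\end{bmatrix},\qquad
  \dot X=\begin{bmatrix}\dot x_1&\cdots&\dot x_N\end{bmatrix},\\
  q_1=\col(Y,\,HKY_K,\,0),\qquad q_2=\col(0,\,0,\,\tilde Z_p).
\end{gather*}
Let $D$ be the matrix whose $k$th column is
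\[
  \col\bigl(-Z(x_k),\,-H(x_k)u_k,\,\tilde Z_p(x_k)\dot x_k\bigr).
\]
Since $(I_n\otimes P)\tilde Z_p=(PZ_p)I_n$, the definition of $p$, the closed loop, and the data equation~\eqref{eq:data} read, respectively,
\begin{equation}\label{eq:three}
\begin{gathered}
  I+\Theta q_2=pI,\qquad \Theta q_1x=p\dot x,\\
  \dot X+\Theta D=B_wW.
\end{gathered}
\end{equation}
The data enter the stability condition through
\[
  \bar\Phi=
  \begin{bmatrix}D&0\\ \dot X&B_w\end{bmatrix}\Phi
  \begin{bmatrix}D&0\\ \dot X&B_w\end{bmatrix}^\top,
\]
whose blocks are called $\bar Q_w$, $\bar S_w$, $\bar R_w$ in~\cite{sba}.

\subsection{Robust stability}\label{sec:proof}
\begin{theorem}[{\cite[Thm.~5]{sba}}]\label{thm:main}
Let Assumption~\ref{ass:noise} hold.
Suppose that an $n\times n$ matrix $\cY\succ0$, a polynomial matrix $K$, and constants $\tau,\eps\geq0$ make
\begin{equation}\label{eq:Q}
  Q(x)=-[\star]^\top
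  \left[\begin{array}{cc|c}
    \eps I&\cY&0\\ \cY&0&0\\ \hline 0&0&\tau\bar\Phi\rule{0pt}{2.4ex}
  \end{array}\right]
  \left[\begin{array}{cc}
    I&q_2(x)^\top\\ 0&q_1(x)^\top\\ \hline 0&I\\ I&0
  \end{array}\right]
\end{equation}
an SOS matrix.
Then, for every model in $\Sigma$, the feedback $u=K(x)Z_K(x)$ renders the origin globally stable.
If $\eps>0$, it renders the origin globally asymptotically stable.
\end{theorem}

\begin{proof}
By~\eqref{eq:Q}, every vector $\xi=\col(v,\eta)$ with $v\in\R^n$ satisfies
\begin{multline}\label{eq:form}
  -\xi^\top Q\xi=\eps\|v+q_2^\top\eta\|^2+2\eta^\top q_1\cY(v+q_2^\top\eta)\\
  +\tau\,\phi(\dot X^\top v+D^\top\eta,\;B_w^\top v).
\end{multline}
Fix a model in $\Sigma$, with noise $W\in\cW$, and a state $x$.
Let $V(x)=x^\top\cY^{-1}x$ and $s=\cY^{-1}x$, and choose
\[
  v=s/p(x),\qquad \eta=\Theta^\top v,\qquad z=B_w^\top v.
\]
Multiplying the three equations~\eqref{eq:three} by $v^\top$ from the left gives
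\begin{gather*}
  v+q_2^\top\eta=s,\qquad \eta^\top q_1x=s^\top\dot x,\\
  \dot X^\top v+D^\top\eta=W^\top z.
\end{gather*}
Since $\cY s=x$ and $2s^\top\dot x=\dot V$, equation~\eqref{eq:form} becomes
\begin{equation}\label{eq:identity}
  \boxed{\;\dot V=-\eps\|s\|^2-\xi^\top Q(x)\xi-\tau\,\phi(W^\top z,z).\;}
\end{equation}
As $Q(x)\succeq0$ and~\eqref{eq:noise} holds, $\dot V\leq-\eps\|\cY^{-1}x\|^2$.
Both claims follow from Lyapunov's theorem.
\end{proof}

Let us say what is borrowed and what is saved.
The proof in~\cite{sba} first identifies $\Sigma$ with the solution set of a quadratic matrix inequality in $(A,B,P)$.
It then transforms $Q$ by the congruence $\col(I,\Theta^\top)$, applies the S-procedure, multiplies by $\cY^{-1}x$ on both sides, inserts the dynamics, and cancels a factor $p(x)^2$.
Our vector $\xi$ is the product of the two factors used there, divided by $p(x)$.
For polynomial systems, where $p=1$, a vector of the same kind appears in~\cite[eq.~(22)]{guo}, again after the noise bound has been converted into a matrix inequality in the unknown coefficients.
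The Lyapunov function and the underlying mechanism are thus due to these authors.

The simplification is to choose the vector first and to use the noise bound in its original form, at the single point $z$.
Of the parametrization theorem and the S-procedure, whose elementary directions already suffice in~\cite{sba}, only the sign of the last term in~\eqref{eq:identity} remains.
The identity also shows exactly where decay is gained beyond $\eps\|s\|^2$: from slack in the SOS condition and from slack in the noise bound.

\subsection{Scope of the condition}\label{sec:scope}
The multiplier $\tau$ in Theorem~\ref{thm:main} is a single number, as in~\cite{sba}, while $Q(x)\succeq0$ is required on all of $\R^n$.
This combination is very restrictive.

\begin{proposition}\label{prop:linear}
Let $\cY\succ0$, let $K$ be polynomial, and let $\tau,\eps\geq0$ be constants.
If $Q(x)\succeq0$ for all $x\in\R^n$, then $M=\col(Y,HKY_K)$ is constant and $N_p=0$.
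Hence $Z$ is linear, $p\equiv1$, and the closed loop is $\dot x=[\,A\ \ B\,]Mx$.
\end{proposition}

\begin{proof}
Expanding~\eqref{eq:Q} gives, with a constant matrix $Q_0$,
\[
  Q=Q_0-\begin{bmatrix}
    \eps I&\star&\star\\
    M\cY&0&\star\\
    \eps\tilde Z_p&\tilde Z_p\cY M^\top&\eps\tilde Z_p\tilde Z_p^\top
  \end{bmatrix}.
\]
Thus the diagonal entries satisfy $0\leq Q_{ii}(x)\leq(Q_0)_{ii}$.
Since $Q_{ij}^2\leq Q_{ii}Q_{jj}$, every entry of $Q$ is a bounded polynomial and hence constant.
By the $(2,1)$ block, $M$ is constant, and $M\neq0$ because $Yx=Z(x)\not\equiv0$.
By the $(3,2)$ block, $\tilde Z_p\cY M^\top=(\cY M^\top)\otimes Z_p$ is constant.
This matrix contains a nonzero multiple of each entry of $Z_p$.
These entries have positive degree, so there are none.
\end{proof}

The three numerical examples of~\cite{sba} have, respectively, the denominator $1+x_1^2$, the denominator $5+x_1$, and the entry $x_2x_3$ in $Z$.
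Hence none of them admits an exact solution of the stability condition as printed.
The same holds for the performance condition~\cite[eq.~(10)]{sba}, which contains $Q$ as a principal submatrix.
We have not examined the computations in~\cite{sba}, and the proposition does not say that the controllers found there fail to stabilize.

Other limitations of this family of methods are identified in~\cite[Sec.~3]{density}.
They stem from requiring a state-dependent matrix to be definite, whereas the obstruction above stems from the constant multiplier.
We have not found it stated elsewhere.

\section{Beyond constant multipliers}\label{sec:beyond}
Identity~\eqref{eq:identity} concerns one state at a time, so it remains valid if $\tau$ and $\eps$ depend on $x$.
Moreover, $v$ is simply $\nabla V/(2p)$, a choice that makes sense for other Lyapunov functions.
We apply these observations to the Lyapunov functions of~\cite{prajna,guo}, with state-dependent multipliers as used for polynomial systems in~\cite{guo}.

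Let $\zeta$ be a vector of $r$ polynomials such that $\zeta(x)=0$ exactly for $x=0$ and $\|\zeta(x)\|\to\infty$ as $\|x\|\to\infty$.
Suppose that $Z=Y_\zeta\zeta$ for a polynomial matrix $Y_\zeta$, and write $J=\partial\zeta/\partial x$.

\begin{theorem}\label{thm:ext}
Let $\zeta$ be as above.
Let $\cY\succ0$ be a constant $r\times r$ matrix, $L$ an $m\times r$ polynomial matrix, and $\tau$, $\eps$ nonnegative polynomials.
Put $G=\col(Y_\zeta\cY,HL,0)$.
Suppose that, for all $x$, $s$, and $\eta$,
\begin{multline}\label{eq:ext}
  \eps(x)\|s\|^2+2\eta^\top G(x)s\\
  +\tau(x)\,\phi(\dot X^\top v+D^\top\eta,\;B_w^\top v)\leq0,
\end{multline}
where $v=J(x)^\top s-q_2(x)^\top\eta$.
Then $u=L(x)\cY^{-1}\zeta(x)$ renders the origin globally stable for every model in $\Sigma$, that is, for every consistent triple whose denominator has no real zero.
If $\eps(x)>0$ for all $x\neq0$, the origin is globally asymptotically stable for every such model.
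\end{theorem}

\begin{proof}
Fix a model in $\Sigma$, with noise $W\in\cW$, and a state $x$.
Let $V=\zeta^\top\cY^{-1}\zeta$, and choose $s=\cY^{-1}\zeta$ and $\eta=\Theta^\top J^\top s/p$.
From $\Theta q_2=(p-1)I$ we get $v=J^\top s/p$, so that $\eta=\Theta^\top v$.
The closed loop is $p\dot x=\Theta Gs$, whence $2\eta^\top Gs=2s^\top J\dot x=\dot V$.
By the last equation in~\eqref{eq:three}, the last term in~\eqref{eq:ext} equals $\tau\phi(W^\top z,z)\geq0$ with $z=B_w^\top v$.
Thus $\dot V\leq-\eps(x)\|s\|^2$, and Lyapunov's theorem applies.
\end{proof}

The left-hand side of~\eqref{eq:ext} is a quadratic form in $(s,\eta)$.
Its matrix is polynomial in $x$ and, for fixed $\zeta$ and $Y_\zeta$, linear in $(\cY,L,\tau,\eps)$.
After fixing degrees, requiring $\tau$, $\eps$, and the negative of this matrix to be SOS therefore gives a semidefinite program.
For $\zeta=x$, $Y_\zeta=Y$, and $L=KY_K\cY$, the invertible substitution $s=v+q_2^\top\eta$ turns~\eqref{eq:ext} into $Q(x)\succeq0$.

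An extension to polynomial Lyapunov functions is posed as a problem in~\cite[Sec.~III-B]{sba}.
Theorem~\ref{thm:ext} answers it only in part, since $\cY$ is constant and the rank restriction noted in~\cite[Sec.~3]{density} persists.
Indeed, taking $\eta=0$ and $s\in\ker J(x)^\top$ in~\eqref{eq:ext} shows that $J(x)$ has full row rank wherever $\eps(x)>0$.

The following example shows that a state-dependent multiplier escapes Proposition~\ref{prop:linear}.

\begin{example}
Consider $(1+x^2)\dot x=x+u$ with $Z=x$, $H=1$, $Z_p=x^2$, and $B_w=1$.
Take the samples
\[
  (x_k,\dot x_k,u_k)=(0,1,1),\ (1,0,-1),\ (1,1,1)
\]
and $\phi(y,z)=z^2/900-\|y\|^2$, which means $\|W^\top\|\leq1/30$.
Put $e=\eta-v\col(1,1,1)$ and $y=\dot X^\top v+D^\top\eta$.
Then $y=\col(-e_2,\,e_2-e_1,\,e_3-e_1-e_2)$, so
\[
  e=\col(-y_1-y_2,\;-y_1,\;y_3-2y_1-y_2),
\]
and $\|e\|\leq3\|y\|$ by the Cauchy--Schwarz inequality.
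Taking $v=1$ and $\eta=\Theta^\top$ gives $y=W^\top$.
The consistent triples therefore form a solid ellipsoid within distance $1/10$ of $(1,1,1)$, and all their denominators are positive.

Let $\rho=1+x^2$ and $\mu=x^2/\rho\in[0,1)$, and choose
\[
  \zeta=x,\quad \cY=\eps=1,\quad L=-2\rho,\quad \tau=400\rho^2.
\]
Then $s=v+x^2\eta_3=\rho(v+\mu e_3)$ and
\[
  s+2\eta^\top G=-\rho\bigl((1+2\mu)v+\beta\bigr),
\]
where $\beta=-2(1-\mu)e_1+4e_2-\mu e_3$ satisfies $|\beta|\leq5\|e\|$.
The left-hand side of~\eqref{eq:ext}, divided by $\rho^2$, is
\begin{align*}
  &-(v+\mu e_3)\bigl((1+2\mu)v+\beta\bigr)+\tfrac49v^2-400\|y\|^2\\
  &\qquad\leq-\tfrac59v^2+8|v|\|e\|+5\|e\|^2-400\|y\|^2\\
  &\qquad\leq-\tfrac1{18}v^2+37\|e\|^2-400\|y\|^2\leq0,
\end{align*}
where we used $8|v|\|e\|\leq\frac12v^2+32\|e\|^2$ and $\|e\|^2\leq9\|y\|^2$.
By Theorem~\ref{thm:ext}, the feedback $u=-2(1+x^2)x$ globally asymptotically stabilizes every consistent system.
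By Proposition~\ref{prop:linear}, the hypothesis of Theorem~\ref{thm:main} cannot be met here with any controller.
\end{example}

\section{Conclusion}\label{sec:concl}
We derived the stabilization theorem of~\cite{sba} from the single identity~\eqref{eq:identity}, using only the definitions and Lyapunov's theorem.
We also showed that the constant multiplier confines that theorem to linear closed loops.
The proof carries over to state-dependent multipliers, with which it can certify systems with an uncertain, nonconstant denominator.
Lyapunov functions with a state-dependent matrix $\cY$ are not covered by our results.

\end{document}
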